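# Self-Timed Decoding Prevents Collapse and Attains Optimal Depth in Homomorphically Encrypted Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that runs in CKKS arithmetic selects its tokens with polynomials. Polynomials are continuous, so they occasionally select a mixture of tokens, and feeding mixtures back to the model can collapse the text. We show how to avoid this without leaving polynomial arithmetic. A decoder that makes one model call per token needs multiplicative depth $\log_2(T/\varepsilon)-O(1)$ per call to generate $T$ tokens with total variation error $\varepsilon$. We construct a decoder that waits, under encryption, until a token is resolved. With $\eta T+O(\log(1/\varepsilon))$ additional calls, for any fixed $\eta>0$, the dependence on $T$ and $\varepsilon$ drops to $O(\log\log(T/\varepsilon))$. We then determine the optimal trade-off between depth and calls. Up to lower-order terms, a token of probability $x$ costs $1+\lfloor \log_2(1/x)/(2d)\rfloor$ calls at depth $d$, and no bounded black-box decoder does better. In particular, when the entropy per token is large, the optimal total decoding depth is half the entropy of the text.

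## 1 Introduction

Fully homomorphic encryption (FHE) lets a server run a language model on a prompt that it cannot read. To generate text without help from the client, the server must also sample each token under encryption and feed it back to the model. In the CKKS scheme (Cheon et al., 2017), the available operations are additions and multiplications, and multiplicative depth is the main cost of a computation.

Rho et al. (2025) identified an obstacle that is specific to this loop. A polynomial sampler cannot always return a one-hot vector. When it does not, the model receives a blend of embeddings, and a long generation can degenerate into meaningless repetition. They limit the damage by ordering the vocabulary along a traveling salesman tour, so that blended tokens tend to be similar. This leaves two questions open. Can a shallow polynomial decoder reproduce the plaintext distribution over a long text? And how much depth does encrypted generation inherently require?

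**Contributions.** We answer both questions by dropping the requirement that every model call produce a token. Let $n$ be the vocabulary size, $T$ the text length, and $\varepsilon$ the total variation error of the whole text.

- With exactly one call per token, depth $\log_2(T/\varepsilon)-O(1)$ per call is necessary (Theorem 2).
- With slightly more calls, a *self-timed* decoder returns the same text as plaintext sampling with probability $1-\varepsilon$. Its depth grows only like $\log\log(T/\varepsilon)$. It tolerates small adversarial noise and works for every token order and embedding table (Theorem 4).
- At depth $d$ per call, the number of calls needed for a text $u$ is governed by
$$N_d(u)=\sum_{t=1}^T\left(1+\left\lfloor \frac{1}{2d}\log_2\frac1{p(u_t\mid u_{<t})}\right\rfloor\right).\tag{1}$$
One decoder attains (1), up to lower-order terms, for every model (Theorem 6). For every model, no decoder beats (1) once the tokens are given hidden labels (Theorem 7). The optimal total depth at $H$ bits per token is therefore $(\frac12+o(1))HT$ when $H$ is large (Corollary 8).

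The main difficulty is that the decision to wait is itself computed by a polynomial, so it too can be fractional. Our construction makes all such fractional values harmless.

### 1.1 Prior work

**Token selection under FHE.** Rho et al. (2025) use inverse transform sampling with the composite sign polynomials of Cheon et al. (2020). They show that the error of one step is nonzero and bound it from above. Avitan et al. (2025) give a polynomial argmax. Ye and Wang (2026) give a top-$p$ sampler that is correct when its comparisons have sufficient margins. These guarantees concern a single step. Two recent systems avoid mixtures by changing the setting: Jo (2026) switches to TFHE programmable bootstrapping, which is not polynomial in the message, and Zhong et al. (2026) move token selection to the client. We remain within polynomial arithmetic on the server.

**Metastability.** A continuous device cannot always reach a discrete decision in bounded time (Marino, 1981). Self-timed hardware deals with this by hiding an undecided latch behind a threshold and delaying the next stage (Seitz, 1980). Section 2 borrows this idea. Our setting requires carrying it out with a fixed schedule of polynomial maps and a model that may answer mixtures arbitrarily. Polynomial cleaning of approximate bits is standard in CKKS (Drucker et al., 2024).

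**The cost of sampling.** Knuth and Yao (1976) showed that entropy measures the number of random bits needed for sampling. Corollary 8 is an analogue for multiplicative depth. Its factor $\frac12$ has the same origin as the square root in quantum search and in the approximate degree of OR (Nisan and Szegedy, 1994). Our converse follows the hybrid method of Bennett et al. (1997). The unbiased maps of Section 3 were suggested by the polarization martingale of Arıkan (2009), and resampling from a residual distribution is familiar from speculative decoding (Leviathan et al., 2023).

### 1.2 Preliminaries

We write $\log$ for $\log_2$, $\Delta_n$ for the probability simplex ($n\ge2$), $e_i$ for its vertices, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix.

**Language models on soft inputs.** A model assigns a distribution $p(\cdot\mid u)\in\Delta_n$ to every string $u$. The encrypted prompt is absorbed into $p$. Let $U$ be the random text of length $T$, with law $P$.

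A *query* is a matrix $X$ with $n$ columns and entries in $[0,1]$, whose rows weight the embedding table. It is *clean* if each row is one-hot or zero. A clean query *spells* the string formed by its nonzero rows; zero rows are masked positions. For $L\ge1$, an *$L$-implementation* of $p$ is a map $M$ from queries to $\Delta_n$ such that
$$\|M(X)-p(\cdot\mid u)\|_1\le L\|X-E\|_\infty\quad\text{whenever $E$ is clean and spells $u$.}$$
Our depth bounds involve only $\log\log L$, so the model may be extremely sensitive to mixtures.

**Computation model.** A *decoder with $R$ rounds and depth $d$* draws a plaintext seed and initializes registers from it. The registers include a query $X^0$. In round $k$, the decoder receives the answer $M(X^{k-1})$ and computes new registers, including $X^k$, by an arithmetic circuit of multiplicative depth at most $d$. The circuit may depend on the seed and on $k$. Linear operations are free, so each round has degree at most $2^d$.

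We require decoders to be *bounded*: for every seed and every sequence of answers in $\Delta_n$, all queries have entries in $[0,1]$. The sampler of Rho et al. has this property under their assumptions. The schedule of a decoder is independent of the data, so it reveals nothing about the prompt.

A query *shows* $u$ if some initial block of its rows is within $1/4$ of a clean matrix spelling $u$. A query shows at most one string of each length, and it shows every prefix of a string that it shows. The *output* is the string of length $T$ shown by $X^R$, or a failure symbol if there is none. The *error* is the total variation distance between the law of the output and $P$.

**Bounded polynomials.** Let $\theta(a,b)=\arccos\sum_i\sqrt{a_ib_i}$ be the angle between the unit vectors $\sqrt a$ and $\sqrt b$. We use two classical inequalities (Borwein and Erdélyi, 1995). Bernstein's inequality states that $\|\varphi'\|_\infty\le D\|\varphi\|_\infty$ for a trigonometric polynomial of degree $D$. Markov's inequality states that $\|\varphi'\|_\infty\le 2D^2\|\varphi\|_\infty/l$ for a polynomial of degree $D$ on an interval of length $l$. The following consequences are standard.

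**Lemma 1.** *If $\varphi:\Delta_n\to[0,1]$ is a polynomial of degree at most $D$, then*
$$|\varphi(a)-\varphi(b)|\le D\,\theta(a,b)\qquad\text{and}\qquad|\varphi(a)-\varphi(b)|\le nD^2\|a-b\|_1 .$$
*In particular, $\|a-b\|_1\le2\theta(a,b)$.*

*Proof.* Squaring the coordinates of the great circle through $\sqrt a$ and $\sqrt b$ gives a closed curve in $\Delta_n$. Along it, $\varphi-\frac12$ is a trigonometric polynomial of degree at most $2D$ bounded by $\frac12$. Bernstein's inequality gives the first bound, and taking $\varphi$ to be the mass of a set gives the last claim.

At any $y\in\Delta_n$, choose $k$ with $y_k\ge1/n$. Then $y+s(e_i-e_k)\in\Delta_n$ for $0\le s\le1/n$, so Markov's inequality bounds the derivative in direction $e_i-e_k$ by $nD^2$. The second bound follows from $a-b=\sum_i(a_i-b_i)(e_i-e_k)$. ∎

## 2 Waiting under encryption to prevent corrupted text

In this section, we show that occasional delays are unavoidable, and then construct a decoder that absorbs them.

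### 2.1 With one call per token, depth must grow with the text

Our lower bounds use models that collapse on bad inputs. Fix a set $\mathcal S$ of strings and a token $*$. Suppose that $*$ has probability zero after strings in $\mathcal S$ and probability one after all other strings. If $X$ is within $1/4$ of a clean $E$ spelling some $u\in\mathcal S$, set
$$M(X)=\cos^2\!\phi\;p(\cdot\mid u)+\sin^2\!\phi\;e_*,\qquad \phi=2\pi\|X-E\|_\infty.\tag{2}$$
Otherwise set $M(X)=e_*$. These balls are disjoint, and $M$ equals $e_*$ at distance $1/4$ from their centers. Within one ball, the angle between two answers is the difference of their values of $\phi$. Hence
$$\theta(M(X),M(X'))\le2\pi\|X-X'\|_\infty,\tag{3}$$
and $M$ is a $13$-implementation.

**Theorem 2.** *Consider any decoder with $R$ rounds and depth $d$ on $2B+1$ tokens. There is a model with at most two possible tokens at each step, and a $13$-implementation of it, on which the error is at least*
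$$\mathbb P\big[\mathrm{Bin}(T,2^{-d}/7)>R-T\big]-T/B.$$

For $R=T$, $\varepsilon\le1/4$ and $B\ge T/\varepsilon$, error $\varepsilon$ therefore requires $d\ge\log(T/\varepsilon)-O(1)$.

*Proof.* For each $t\le T$, independently choose a token $a_t$ uniformly from the first $B$ tokens, a token $b_t$ uniformly from the next $B$, and an angle $\alpha_t$. The angle equals $0$ or $\pi/2$ with probability $1/4$ each, and is otherwise uniform on $[0,\pi/2]$. Token $t$ has law $\cos^2\!\alpha_t\,e_{a_t}+\sin^2\!\alpha_t\,e_{b_t}$. Call a string *valid* if it has positive probability, and use (2) with $\mathcal S$ the valid strings of length less than $T$.

Put $X^k=X^R$ for $k>R$. Let $\tau_t$ be the first $k$ at which $X^k$ shows a valid string of length $t$. The run up to $X^{\tau_{t-1}}$ depends only on the seed and the parameters of steps before $t$. Condition on these.

Call step $t$ *lucky* if $X^{\tau_{t-1}}$ already shows $a_t$ or $b_t$ as its $t$-th token. This has probability at most $1/B$. Call the step *slow* if it is lucky, if $\tau_t=\infty$, or if $\tau_t\ge\tau_{t-1}+2$. We claim that it is slow with conditional probability at least $2^{-d}/7$.

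We may assume $\tau_{t-1}<\infty$ and fix $a_t,b_t$ for which the step is not lucky. The answer to $X^{\tau_{t-1}}$ is then a $1$-Lipschitz function of $\alpha_t$ in the metric $\theta$. By Lemma 1, the next query is $2^d$-Lipschitz in $\alpha_t$.

If the step is slow at $\alpha_t=0$ or at $\alpha_t=\pi/2$, the claim holds. Otherwise the next query shows $a_t$ as its $t$-th token at one endpoint and $b_t$ at the other. Matrices that show different strings of equal length are at distance at least $1/2$. So neither token is shown in position $t$ on some interval of angles of length $2^{-d-1}$. This interval has probability at least $2^{-d}/(2\pi)$, which proves the claim.

Thus the number of slow steps stochastically dominates the stated binomial. If no step is lucky and the output is valid, then $R\ge\tau_T\ge T+\#\{\text{slow steps}\}$. Averaging over the parameters completes the proof. ∎

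The decoder of Rho et al. appends one row per round and never alters it. For such a decoder no step is lucky, so the bound holds on three tokens and without the term $T/B$.

### 2.2 Staggered thresholds make fractional decisions harmless

We build everything from $g(x)=(3x-x^3)/2$, which is the post-processing polynomial of Rho et al. rescaled to $[-1,1]$. It is odd and increasing on $[-1,1]$ and maps this interval to itself. On $[0,1]$ it satisfies
$$x\le g(x)\le1.5x,\qquad 1-g(x)\le1.5(1-x)^2,$$
and $g(x)\ge1.095x$ for $0\le x\le0.9$.

For an integer $\beta\ge1$, let $G=2^{\beta+6}$ and let $f$ be the $8(\beta+6)$-fold iterate of $g$. Since $1.095^8>2$ and $1.5^8<2^5$,
$$\min(Gx,0.9)\le f(x)\le G^5x\qquad(0\le x\le1).\tag{4}$$
For a small $\delta>0$, let $\widetilde H_a(x)=\frac12\big(1+g^{\circ j}(x-a-0.025)\big)$, where $j=48+\lceil\log\log(1/\delta)\rceil$. For the values of $a$ used below, $\widetilde H_a$ maps $[0,1]$ to itself, and
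$$\widetilde H_a(x)\le\delta\ \text{ for }x\le a,\qquad \widetilde H_a(x)\ge1-\delta\ \text{ for }x\ge a+0.05 .$$

We describe the decoder in a form that also serves Section 3. Fix an alphabet of $q\ge2$ symbols and a polynomial map $\pi:\Delta_n\to\Delta_q$. Let $F_j(s)=\sum_{i\le j}\pi(s)_i$ for $1\le j<q$, and assume $|F_j(s)-F_j(s')|\le2\|s-s'\|_1$. In Theorem 4, $\pi$ is the identity.

The decoder has $R$ *cells*. Cell $t$ holds:

- an independent plaintext threshold $r_t$, uniform on $[0,1)$;
- a *record* $s_t\in\Delta_n$, initially arbitrary;
- a nondecreasing *latch* $h_t\in[-1,1]^{q-1}$, initially zero.

With $h_{t,0}=-1$, $h_{t,q}=1$ and $c_0=1$, define
$$v_{t,i}=\frac{h_{t,i}-h_{t,i-1}}2,\qquad c_t=\sum_iv_{t,i}^2,\qquad Y_{t,i}=\widetilde H_{0.60}(c_t)\,\widetilde H_{0.50}(v_{t,i}).\tag{5}$$
Here $v_t$ is a probability vector, and $c_t$ measures how far cell $t$ is resolved. We call $Y$ the *tape*.

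> **Algorithm 1: One round of self-timed inverse transform sampling** (all cells in parallel)
>
> 1. Call the model once, and form a *proposal* $\hat s_t\in\Delta_n$ for each cell.
> 2. Set $w_t=\widetilde H_{0.65}(c_{t-1})\big(1-\widetilde H_{0.55}(c_t)\big)$ and $s_t\leftarrow(1-w_t)s_t+w_t\hat s_t$.
> 3. Set $h_t\leftarrow f\big(\tfrac12\widetilde H_{0.70}(c_{t-1})\,(h_t+F(s_t)-r_t)\big)$ slotwise.
> 4. Recompute $v$, $c$ and $Y$ by (5).

Each step preserves the domains of the registers, whatever the proposals are. The decoder is therefore bounded.

The order of the four thresholds is essential. As $c_t$ grows, cell $t$ first stops accepting answers ($0.55$). Then its token appears on the tape ($0.60$). Then cell $t+1$ starts accepting answers ($0.65$). Only after that is the latch of cell $t+1$ released ($0.70$). So no cell listens to the model while a token is partly visible.

We allow *noise*: between steps 3 and 4, an adversary may move each record by $\delta$ in $\ell_1$ and each latch by $\delta$ in $\ell_\infty$, within their domains.

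**Lemma 3.** *Fix $s_1^*,\dots,s_R^*\in\Delta_n$. Let $u_t$ be the symbol that inverse transform sampling selects from $\pi(s_t^*)$ with threshold $r_t$, and put*
$$\gamma_t=\min_{1\le j<q}|F_j(s^*_t)-r_t|,\qquad \ell_t=1+\lfloor\beta^{-1}\log(1/\gamma_t)\rfloor .$$
*Suppose there are numbers $\sigma_t\ge10R\delta$ such that, for every $t$:*

*(a) $\gamma_t\ge\max(4\sigma_t,\,20G^5\delta)$;*

*(b) $\|\hat s_t-s_t^*\|_1\le\sigma_t/2$ in every round that starts with $\|s_j-s_j^*\|_1\le\sigma_j$ for all $j<t$ and with $Y$ within $2\delta$ of the matrix with rows $e_{u_1},\dots,e_{u_{t-1}},0,\dots,0$.*

*If $\ell_1+\dots+\ell_t\le R$, then the first $t$ rows of the final tape are within $2\delta$ of $e_{u_1},\dots,e_{u_t}$, for every choice of noise.*

*Proof.* Let $m_t=\min(h_{t,u_t},-h_{t,u_t-1})$. By monotonicity, $m_t$ is the minimum over $1\le j<q$ of $h_{t,j}$ multiplied by the sign of $F_j(s_t^*)-r_t$. Directly from (5),
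$$m_t\le v_{t,u_t}\le\frac{1+m_t}2,\qquad v_{t,i}\le\frac{1-m_t}2\ \ (i\ne u_t),\qquad v_{t,u_t}^2\le c_t\le\max_iv_{t,i}.$$
We obtain three facts.

1. If $|m_t|\le0.1$, then $c_t\le0.55$. If $m_t\ge0.89$, then $c_t>0.75$.
2. If $m_t\ge-0.1$ and $c_t\ge0.65$, then $v_{t,u_t}\ge0.65$, so row $t$ of $Y$ is within $2\delta$ of $e_{u_t}$.
3. If $c_t\le0.6$, then row $t$ is within $\delta$ of zero.

Put $\zeta=2G^5\delta$, so that $\zeta\le\gamma_t/10\le0.1$ for every $t$. After $k$ rounds, call cell $t$

- *idle* if $\|h_t\|_\infty\le\zeta$;
- *done* if $m_t\ge0.89$;
- *loaded* if $\|s_t-s_t^*\|_1\le\sigma_t/2+5k\delta$, a bound that is at most $\sigma_t$.

The *frontier* is the first cell that is not done. We prove the following invariant, which holds initially.

*Cells before the frontier are loaded. The frontier cell is either idle, or loaded with $m\ge-\zeta$. All later cells are idle.*

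Consider a round that starts with frontier $t$. If all cells are done, take $t=R+1$ and ignore cells that do not exist.

**Records.** We have $w_j\le\delta$ unless $c_{j-1}>0.65$ and $c_j<0.6$. In that exceptional case, Fact 1 gives $j\in\{t,t+1\}$. If $j=t+1$, then cell $t$ is not idle and hence is loaded. So all cells before $j$ are loaded, and Facts 2 and 3 show that (b) applies to cell $j$.

Thus each record either moves by at most $2\delta$, or is averaged with a proposal within $\sigma_j/2$ of $s_j^*$. After adding noise, loaded cells remain loaded. Moreover, if cell $j$ is idle and $c_{j-1}\ge0.7$, then $w_j\ge1-2\delta$. Its error after the round is then at most $\sigma_j/2+5\delta$, so it becomes loaded. In particular, step 2 leaves cell $t$ loaded, and also cell $t+1$ if $c_t>0.7$.

**Latches.** If cell $j$ is loaded after step 2, then by (a) every slot of $F(s_j)-r_j$ has the correct sign and magnitude at least $\gamma_j/2$. Since $f$ is odd and increasing, the new value of $m_j$ satisfies
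$$m_j'\ge f\big(\tfrac12\widetilde H_{0.70}(c_{j-1})\,(m_j+\gamma_j/2)\big)-\delta.\tag{6}$$
There are four cases.

- For $j<t$, (4) and (6) give $m_j'\ge0.9-\delta$. The cell stays done.
- For $j=t$, the gate is at least $1/2$, and $m_t+\gamma_t/2\ge\max(m_t,\gamma_t/4)$. Since $\delta\le G\gamma_t/32$,
$$m_t'\ge\min\Big(0.89,\ \frac G8\max(m_t,\gamma_t/4)\Big).\tag{7}$$
- For $j>t$ with $c_{j-1}\le0.7$, the argument of $f$ has magnitude at most $\delta$. The new latch has magnitude at most $G^5\delta+\delta\le\zeta$, so the cell stays idle.
- The remaining case is $j=t+1$ with $c_t>0.7$. Then $m_t>0.1$ by Fact 1, so cell $t$ becomes done by (7). Cell $t+1$ is loaded, and (6) gives $m_{t+1}'\ge-\delta$.

This proves the invariant and shows that the frontier never moves back. Since $(G/8)^{\ell_t}\gamma_t/4\ge2^{\beta\ell_t}\gamma_t\ge1$, (7) shows that at most $\ell_t$ rounds start with frontier $t$. Fact 2 completes the proof. ∎

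### 2.3 Self-timed decoding reproduces the plaintext text

Lemma 3 charges each token for its own margin. A decoder that cannot wait must pay for the smallest margin at every step. We now show that typical margins cost one round.

Take $q=n$, let $\pi$ be the identity, use the tape as the query, and use the answer as every proposal. In addition to the noise above, we allow each answer to be moved by $L\delta$ in $\ell_1$ within $\Delta_n$.

**Theorem 4 (No collapse).** *Suppose $\big(\sum_i\sqrt{p(i\mid u)}\big)^2\le\kappa$ for all $u$, which always holds with $\kappa=n$. Let $0<\eta\le1/4$ and $0<\varepsilon\le1/2$, and set*
$$R=\big\lceil(1+3\eta)T+\log(2/\varepsilon)\big\rceil,\qquad\beta=\lceil\log(2\kappa/\eta^2)\rceil,\qquad\delta=\frac{\varepsilon}{160\,nR^2LG^5}.$$
*With probability at least $1-\varepsilon$, for every $L$-implementation and all noise, the output of Algorithm 1 equals the text produced by plaintext inverse transform sampling with the same thresholds. Each round has depth*
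$$O\big(\log(\kappa/\eta)+\log\log(nTL/\varepsilon)\big).$$

The parameter $\kappa$ is an effective number of candidate tokens. The models of Theorem 2 have $\kappa=2$, so on them a few extra calls reduce the required depth exponentially.

*Proof.* Run plaintext sampling for $R$ steps, and let $s^*_t=p(\cdot\mid u_{<t})$ and $\sigma_t=10RL\delta$. In the situation of Lemma 3(b), the proposal has error at most $3L\delta\le\sigma_t/2$. So (b) holds.

The threshold $r_t$ is independent of $s_t^*$ and of the past. Conditionally on these,
$$\mathbb P[\gamma_t\le x]\le2(q-1)x,\qquad \mathbb P[\gamma_t\le x]\le\sum_i\min\big(\pi(s_t^*)_i,\,2x\big)\le\sqrt{2\kappa x}.\tag{8}$$
By the first bound, with probability at least $1-\varepsilon/2$ all margins exceed $40RLG^5\delta$. This gives (a).

By the second bound, $\ell_t>j$ has conditional probability at most $\eta^j$ for each $j\ge1$. Hence the conditional expectation of $2^{\ell_t-1}$ is at most
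$$1+\sum_{j\ge1}2^{j-1}\eta^j\le1+2\eta\le2^{3\eta}.$$
Multiplying these bounds and using the first-moment bound gives, for all $N\le R$ and $\varepsilon'>0$,
$$\mathbb P\Big[\sum_{t\le N}(\ell_t-1)>3\eta N+\log(1/\varepsilon')\Big]\le\varepsilon'.\tag{9}$$
Take $N=T$ and $\varepsilon'=\varepsilon/2$, and apply Lemma 3. A round has depth $O(\beta+\log\log(1/\delta))$, as claimed. ∎

## 3 Sampling at two bits per level

In this section, we remove the dependence on $\kappa$ and obtain the optimal constant. We first sharpen the distribution by a random polynomial map that preserves it on average. We then either emit a token that has become heavy, or emit a pause symbol and sharpen again.

### 3.1 An unbiased sharpening map

**Lemma 5.** *Let $K\ge2^{12}$ and $m\ge1$ be integers. There is a random polynomial map $Q$, which sends $\Delta_n$ into itself for every seed, such that for all $y\in\Delta_n$ and all $i$:*

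*(a) $\mathbb E\,Q(y)=y$;*

*(b) $Q(y)_i\ge y_i/K$;*

*(c) $\mathbb E\big[Q(y)_i\,\mathbf 1\{Q(y)_i\ge K^{-5}\min(1,4^my_i)\}\big]\ge(1-9/K)\,y_i$.*

*It has depth $m+O(\log(Km)+\log\log n)$ and size polynomial in $n$, $m$ and $\log K$.*

Thus about $m$ levels multiply the weight of the token that will eventually be sampled by about $4^m$, without introducing bias.

*Proof.* For $x\in[0,1]$, let $x^{(0)}=x$ and $x^{(k+1)}=4x^{(k)}(1-x^{(k)})$. Put $a_k(x)=(x^{(k)})^2$ for $k<m$, and $a_m(x)=x^{(m)}$. The identity $x^{(k)}=(x^{(k)})^2+x^{(k+1)}/4$ telescopes, and $x^{(k)}\le\min(1,4^kx)$. Therefore
$$\sum_{k=0}^m4^{-k}a_k(x)=x,\qquad0\le a_k(x)\le\min(1,4^kx).\tag{10}$$

The seed is an array of independent variables $\xi_{ik}\sim\mathrm{Poisson}(K4^{-k})$, for $1\le i\le n$ and $0\le k\le m$. Define
$$S(\xi)=\sum_{i,k}\xi_{ik}a_k(y_i),\qquad Z(\xi)=\sum_{i,k}\xi_{ik}4^ky_i .$$
Then $S\le Z$, $\mathbb ES=K$ and $\mathbb EZ=K(m+1)$.

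**A bounded reciprocal.** Let $\Lambda=\lceil K^3(m+1)+\ln n\rceil$, and let $J$ be the least power of two with $J\ge4K\Lambda$. Call $\xi$ *regular* if $\sum_k\xi_{ik}\le\Lambda$ for every $i$. This is a plaintext condition. For regular $\xi$ we have $z=Z/(4^m\Lambda)\in[0,1]$, and we set
$$\Gamma=\prod_{k<m}(1-z^{(k)}),\qquad w=\frac{\Gamma\,(S+1)}{\Lambda+1},\qquad\chi(\xi)=\frac{\Gamma}{\Lambda+1}\sum_{l<J}(1-w)^l=\frac{1-(1-w)^J}{S+1}.$$
For irregular $\xi$, set $\chi(\xi)=0$. Since $S\Gamma\le Z\Gamma=\Lambda z^{(m)}\le\Lambda$, we have $w\in[0,1]$. So in all cases $0\le\chi\le1/(S+1)$.

By the Poisson moment generating function, $\xi$ is irregular with probability at most $ne^{3K-\Lambda}\le K^{-2}$. Also $\mathbb P[Z>\Lambda]\le K^{-2}$. Outside these two events,
$$1-\Gamma\le\sum_{k<m}4^kz\le\frac13,$$
so $w\ge1/(2\Lambda)$ and $(1-w)^J\le e^{-2K}\le K^{-2}$. Jensen's inequality now gives
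$$\vartheta:=K\,\mathbb E\chi\ge K\Big(\frac1{K+1}-\frac3{K^2}\Big)\ge1-\frac4K.$$

**The map.** Write $\xi-1_{ik}$ for the array with entry $(i,k)$ reduced by one. Omitting terms with $\xi_{ik}=0$, define
$$V_i=\sum_k\xi_{ik}\,a_k(y_i)\,\chi(\xi-1_{ik}).\tag{11}$$
If $S(\xi)=0$, then $V=0$. Otherwise
$$\chi(\xi-1_{ik})\le\frac1{S(\xi)-a_k(y_i)+1}\le\frac1{S(\xi)},$$
so $\sum_iV_i\le1$. Hence
$$Q(y)=\Big(1-\frac1K\Big)V+\Big(1-\Big(1-\frac1K\Big)\sum_iV_i\Big)y$$
lies in $\Delta_n$ and satisfies (b).

Shifting the summation index in the Poisson law gives the Mecke identity
$$\mathbb E[\xi_{ik}\,\varphi(\xi-1_{ik})]=K4^{-k}\,\mathbb E\varphi(\xi)$$
for every nonnegative $\varphi$. With (10), it yields $\mathbb EV=\vartheta y$. The scalar $\vartheta$ is the same for all coordinates, so (a) follows.

**The gain.** Assume $y_i>0$. Let $V_i'$ be the sum of those terms of (11) with
$$a_k(y_i)\ge K^{-2}\min(1,4^my_i)\quad\text{and}\quad\chi(\xi-1_{ik})\ge K^{-2}.$$
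If $V_i'>0$, then $Q(y)_i\ge K^{-5}\min(1,4^my_i)$. The indices $k$ excluded by the first condition contribute at most
$$\sum_{k<m}4^{-k}\min(K^{-2},16^ky_i^2)+K^{-2}y_i\le\frac{3y_i}K$$
to the sum in (10). Here we split the sum at $4^k=1/(Ky_i)$ into two geometric series, each at most $4y_i/(3K)$. Also $K\,\mathbb E[\chi\mathbf 1\{\chi\ge K^{-2}\}]\ge\vartheta-1/K$. The Mecke identity therefore gives $\mathbb EV_i'\ge(1-3/K)(1-5/K)y_i$. Since $Q(y)_i\ge(1-1/K)V_i'$, this proves (c).

**Depth.** Since $Z$ is linear in $y$, the quantities $S$ and $\Gamma$ can be computed in parallel in depth $m$. The geometric sum equals $\prod_{j<\log J}(1+(1-w)^{2^j})$. The at most $n(m+1)$ values $\chi(\xi-1_{ik})$ are computed in parallel. The total depth is $m+O(\log J)$. ∎

### 3.2 Sampling with a pause symbol

Let $K\ge2^{12}$ be a power of two, let $m=d+4\log K$, and define
$$\psi(x)=(1-1/K)\,x\,\big(1-(1-x)^{K^6}\big).$$
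On $[0,1]$ we have $0\le\psi'\le2$ and $\psi(x)\le K^6x^2$. Moreover, $\psi(x)\ge(1-2/K)x$ for $x\ge K^{-5}$.

Add a pause symbol $\bot$, so that $q=n+1$, and set
$$\pi(s)_i=\psi(s_i),\qquad\pi(s)_\bot=1-\sum_i\psi(s_i),\qquad\rho(s)_i=\frac{s_i-\psi(s_i)}{\pi(s)_\bot}.$$
Thus $\pi$ emits heavy tokens, and $\rho$ is the residual distribution. The map $\pi$ meets the Lipschitz requirement of Section 2.2, and the square roots of its entries sum to at most $K^3+1$. Since $\pi(s)_\bot\ge1/K$, the map $\rho$ is $2K$-Lipschitz in $\ell_1$. It also satisfies $\rho(s)_i\ge s_i/K$.

Let $Q_1,Q_2,\dots$ be independent copies of the map in Lemma 5. The *ideal process* starts with $y_1=p(\cdot\mid\emptyset)$, and its step $t$ is as follows.

1. Set $s_t^*=Q_t(y_t)$, and sample $u_t$ from $\pi(s_t^*)$ using $r_t$.
2. If $u_t=\bot$, set $y_{t+1}=\rho(s_t^*)$. Otherwise, let $y_{t+1}$ be the model's distribution after the tokens emitted so far.

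To run this process under encryption, we replace $\rho$ by a polynomial. Let $J'$ be the least power of two with $J'\ge K\ln(2/\delta)$. With $z=\sum_i\psi(s_i)$ and $\psi$ applied slotwise, put
$$\tilde\rho(s)=(s-\psi(s))\sum_{l<J'}z^l+z^{J'}s=(1-z^{J'})\rho(s)+z^{J'}s .$$
This lies in $\Delta_n$ and is within $\delta$ of $\rho(s)$.

We now use Algorithm 1. The query $X$ is the tape with its $\bot$ column deleted, so pauses become masked rows. With $Y_{0,\bot}=0$, the proposals are
$$\hat s_t=Q_t\Big(Y_{t-1,\bot}\,\tilde\rho(s_{t-1})+(1-Y_{t-1,\bot})\,M(X)\Big).\tag{12}$$

### 3.3 Theoretical analysis of the decoder

**Theorem 6 (Achievability).** *Let $d\ge1$ and $R\ge T$ be integers, let $0<\eta,\varepsilon\le1/2$, and put $\lambda=\log(nRL/\varepsilon)$. There is a decoder with $R$ rounds and depth*
$$d+O\big(\log(d\lambda/\eta)\big)$$
*whose error on every $L$-implementation of every model is at most*
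$$\varepsilon+\mathbb P\big[N_d(U)>(1-\eta)R-3\log(8/\varepsilon)\big].$$
*Its size is polynomial in $n$, $R$, $d$, $\lambda$ and $\log(1/\eta)$.*

*Proof.* Let $K$ be the least power of two with $K\ge\max(2^{12},35/\eta)$, and use the construction of Section 3.2.

**The ideal process has the correct law.** We generate the process in a second way. First draw an infinite text from $p$, whose first $T$ tokens form $U$. At step $t$, let $I$ be its first token that has not yet been emitted. Draw the seed of $Q_t$ from its law reweighted by $Q_t(y_t)_I/y_{t,I}$, which is a probability density by Lemma 5(a). With $s=Q_t(y_t)$, emit $I$ with probability $\psi(s_I)/s_I$, and pause otherwise. Finally, draw $r_t$ uniformly from the interval that selects the resulting symbol.

We claim by induction that, given the history, $I$ has law $y_t$, and given also $I$, the rest of the text follows $p$. Indeed, the joint density of the seed and the event $I=i$ is $Q_t(y_t)_i$. This sums to one over $i$. So the seed has its original law, and given the seed, $I$ has law $s$. Token $i$ is then emitted with probability $\psi(s_i)$, and after a pause $I$ has law $\rho(s)$. This proves the claim and shows that we have generated the ideal process. In this coupling, its first $T$ tokens are exactly $U$.

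**The number of pauses.** Call a step *good* if $s_I\ge K^{-5}\min(1,4^my_{t,I})$ and, in case $s_I\ge K^{-5}$, the token is emitted. Call it *bad* otherwise. Condition on the whole text and the past. By Lemma 5(c) and the lower bound on $\psi$, a step is bad with probability at most $11/K\le2^{-8}$.

Let $W=K^{-6}4^m=4^dK^2$. In a good pause we have $s_I<K^{-5}$, hence $s_I\ge K^{-5}4^my_{t,I}$ and $y_{t+1,I}\ge Wy_{t,I}$. In any pause, Lemma 5(b) gives $y_{t+1,I}\ge K^{-2}y_{t,I}\ge y_{t,I}/W$. The weight of $I$ never exceeds one. So if $I$ has conditional probability $x$ under the model, then at every moment
$$\#\{\text{pauses spent on }I\}\le\Big\lfloor\frac{\log(1/x)}{2d}\Big\rfloor+2\,\#\{\text{bad pauses spent on }I\}.\tag{13}$$

Put $\nu=\lceil\lambda\rceil+3$ and $\beta=\log(8K^8)$. Each of the following events fails with probability at most $\varepsilon/8$.

1. Among the first $R$ steps, at most $16R/K+\log(8/\varepsilon)$ are bad. This follows from $\mathbb E\,2^{\#\text{bad}}\le(1+11/K)^R\le2^{16R/K}$.
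2. Each of the first $R$ tokens of the text has conditional probability at least $\varepsilon/(8nR)$. This is a union bound.
3. No window of $\nu$ consecutive steps among the first $R$ contains $\nu/4$ or more bad steps. A fixed window does so with probability at most $2^\nu(2^{-8})^{\nu/4}=2^{-\nu}$.
4. We have $\sum_{t\le R}(\ell_t-1)\le3R/K+\log(8/\varepsilon)$. This is (9), whose proof applies to the ideal process with $\kappa=4K^6$ and with $1/K$ in place of $\eta$.

On event 2, the floor in (13) is at most $\nu/2$. So on events 2 and 3, the first $R$ steps contain no run of $\nu$ pauses.

**The encrypted process follows the ideal one.** Let $d_Q$ be the depth bound of Lemma 5. By Lemma 1, each $Q_t$ is $n^24^{d_Q}$-Lipschitz in $\ell_1$. Let $j_t$ be the number of pauses immediately preceding step $t$, and set
$$A=6Kn^24^{d_Q},\qquad\delta=\frac{\varepsilon}{640\,nR^2LA^\nu G^5},\qquad\sigma_t=10RL\delta A^{j_t+1}.$$

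We check Lemma 3(b). If $t=1$ or $u_{t-1}\neq\bot$, then the argument of $Q_t$ in (12) is within $2L\delta+4\delta$ of $y_t$. If $u_{t-1}=\bot$, it is within $2K\sigma_{t-1}+5\delta\le3K\sigma_{t-1}$ of $y_t$. In both cases, $\|\hat s_t-s_t^*\|_1\le\sigma_t/2$.

By (8), all margins exceed $40RLA^\nu G^5\delta$ except with probability $\varepsilon/8$. Together with $j_t<\nu$, this gives Lemma 3(a).

Assume that these five events hold and that $N_d(U)\le(1-\eta)R-3\log(8/\varepsilon)$. Summing (13) over tokens and using event 1, the ideal process emits its $T$-th token at a step
$$t^*\le N_d(U)+32R/K+2\log(8/\varepsilon)\le R.$$
Event 4 and $35/K\le\eta$ give $\ell_1+\dots+\ell_{t^*}\le R$. By Lemma 3, the final query shows $U$. This proves the error bound.

**Depth.** Each path through a round meets at most one map $Q_t$. All other operations have depth $O(\log K+\log\log(1/\delta))$. Since $\log(1/\delta)=O(\lambda(\lambda+d+\log K))$, the stated depth follows from Lemma 5. There are $R$ cells, each of polynomial size. ∎

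## 4 Optimality of the decoder

In this section, we prove a converse to Theorem 6 for every profile of token probabilities. A decoder that knew the model and the prompt could sample in plaintext, so a converse must hide something. We hide only the names of the tokens.

Fix a model $p$ and an integer $B$. Assign a *tag* $b(v)\in\{1,\dots,B\}$ to every nonempty string $v$ of length at most $T$. Let $\bar v$ be the string whose $t$-th token is $(v_t,b(v_{\le t}))$.

The resulting *tagged copy* of $p$ has vocabulary $(\{1,\dots,n\}\times\{0,\dots,B\})\cup\{*\}$. After $\bar u$ with $|u|<T$, it gives probability $p(i\mid u)$ to the token $(i,b(ui))$. We implement it by (2), with $\mathcal S=\{\bar u:|u|<T\}$. Tagging changes neither the entropy of the text nor the law of $N_d(U)$.

**Theorem 7 (Converse).** *Let $p$ be any model, and let $B\ge nT(R+1)^2/\varepsilon$. Every decoder with $R$ rounds and depth $d$ has error at least*
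$$\mathbb P\big[N_{d+4}(U)>R\big]-\varepsilon$$
*on some tagged copy of $p$.*

The decoder may know $p$, use unlimited memory, query speculative prefixes, and revise earlier tokens. The depth in Theorem 6 depends on the vocabulary only through its double logarithm, so the enlarged vocabulary has little effect on the matching upper bound.

*Proof.* Choose the tags independently and uniformly, and put $D=2^d$. Let $\tau(v)$ be the first $k$ at which $X^k$ shows $\bar v$, or $\infty$ if there is none. For $v=ui$ and $x=p(i\mid u)$, call $v$ *early* if
$$\tau(v)\le R\quad\text{and}\quad(16D)^{\tau(v)-\tau(u)}\sqrt x\le1 .$$
If $\tau(v)\le R$ and $v$ is not early, then
$$\tau(v)-\tau(u)\ge1+\Big\lfloor\frac{\log(1/x)}{2(d+4)}\Big\rfloor.$$
So if no string is early, any output of the form $\bar v$ satisfies $N_{d+4}(v)\le R$. It suffices to show that the expected number of early strings is at most $\varepsilon$.

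**Hiding one tag.** Fix $v=ui$. Obtain $M^v$ from $M$ by two changes. In the distribution after $\bar u$, move the mass $x$ from $(i,b(v))$ to $(i,0)$. Also remove $\bar v$ and its extensions from $\mathcal S$. Then $M^v$ satisfies (3) and does not depend on $b(v)$.

We have $M(X)=M^v(X)$ unless $X$ shows $\bar u$. If $X$ does not show $\bar v$, the two answers differ by moving mass at most $x$, so
$$\theta(M(X),M^v(X))\le\arccos(1-x)\le2\sqrt x.\tag{14}$$

Run the decoder on $M$ and on $M^v$ with the same seed. The runs agree up to and including the first query that shows $\bar u$. In particular, one run shows $\bar u$ if and only if the other does.

**The runs separate slowly.** Suppose $v$ is early. Let $E_j$ be the $\ell_\infty$ distance between the two queries at time $\tau(u)+j$. For $l<\tau(v)-\tau(u)$, (3) and (14) bound the angle between the answers to the queries at time $\tau(u)+l$ by $2\sqrt x+7E_l$.

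An entry of the query at time $\tau(u)+j$ has degree at most $D^{j-l}$ in that answer. By boundedness, it lies in $[0,1]$ for all sequences of answers. We may therefore change the answers one at a time and apply Lemma 1. This gives
$$E_j\le\sum_{l<j}D^{j-l}\big(2\sqrt x+7E_l\big)\qquad\big(0\le j\le\tau(v)-\tau(u)\big).$$
The sequence that satisfies this with equality obeys $E_0=0$ and $E_{j+1}=D(8E_j+2\sqrt x)$. By induction,
$$E_j\le\tfrac18(16D)^j\sqrt x .$$
Since $v$ is early, the two queries at time $\tau(v)$ are within $1/8$ of each other. Hence some query of the $M^v$ run has an initial block within $3/8$ of a clean matrix spelling $\bar v$.

**Counting.** Condition on the seed and on all tags except $b(v)$. This fixes the $M^v$ run. Since $3/8<1/2$, each of its $R+1$ queries is this close to at most one string of length $|v|$. So at most $R+1$ values of $b(v)$ make $v$ early, and none does unless the run shows $\bar u$. Therefore
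$$\mathbb P[v\text{ is early}]\le\frac{R+1}B\;\mathbb P[\tau(u)\le R].$$
A run shows at most $T(R+1)$ strings of length less than $T$, and each $u$ has $n$ extensions. The expected number of early strings is thus at most $nT(R+1)^2/B\le\varepsilon$.

Fix tags for which some string is early with probability at most $\varepsilon$. The decoder then gives probability at most $\varepsilon$ to the set $\{\bar v:|v|=T,\ N_{d+4}(v)>R\}$. The tagged model gives this set probability $\mathbb P[N_{d+4}(U)>R]$. ∎

Define the *total depth* of a decoder as $R(d+4)$, which charges a nominal four levels for each model call. The two theorems determine it.

**Corollary 8 (Half the entropy).** *Consider a sequence of models with $L$-implementations such that $T\to\infty$,*
$$\frac{\log(1/P(U))}{HT}\to1\ \text{ in probability},\qquad\frac{H}{\log\log(nTL)}\to\infty .$$
*Then total depth $(\frac12+o(1))HT$ suffices for error $o(1)$. For every fixed $c>0$, decoders of total depth at most $(\frac12-c)HT$ have error $1-o(1)$ on some tagged copies, whose vocabulary size is polynomial in $n$ and $T$.*

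*Proof.* By (1),
$$\frac{\log(1/P(u))}{2d}\le N_d(u)\le T+\frac{\log(1/P(u))}{2d}.$$
Since there are $n^T$ texts, the hypothesis also gives $H\le(1+o(1))\log n$.

For the upper bound, take $d=\lceil\sqrt{H\log\log(nTL)}\rceil$ and $\eta=\varepsilon=1/\log T$. Then $d=o(H)$, so Theorem 6 gives error $o(1)$ for some $R=(1+o(1))HT/(2d)$. Each round has depth $d+O(\log d+\log\log(nTL))=(1+o(1))d$.

For the lower bound, $R(d+4)\le(\frac12-c)HT$ implies that $N_{d+4}(U)>R$ with probability tending to one. Apply Theorem 7 with $\varepsilon=1/T$. ∎

The tagged copies satisfy the hypotheses of the corollary as well, so the two bounds match on the same class of models.

## 5 Conclusion

A polynomial sampler cannot resolve every token immediately, but this need not corrupt the text. If the decoder waits under encryption, an unresolved token costs a short delay and leaves the output unchanged. The depth per call then depends only doubly logarithmically on the length and the accuracy. At high entropy, the optimal total depth is one level for every two bits of text.

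These results are asymptotic, and we have not implemented the decoders. The constants in Section 3 are too large for the entropies of current models, and we do not count the depth of the model itself. Self-timing saves depth but not precision: Theorem 4 requires noise polynomially small in $\eta\varepsilon/(nTL)$. The lower bounds concern bounded black-box arithmetic decoders. They do not cover scheme switching or circuits that may overflow on rare seeds.

Two directions seem natural. The proof of Lemma 3 uses only that records lie in a convex set of bounded diameter, so records could also carry a key-value cache, provided condition (b) is verified for the cached forward pass. It also remains open whether the term $\log\log(T/\varepsilon)$ can be removed altogether.
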